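# A short convergence proof for the hybrid inertial extragradient algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Arfat, Kumam, Khan, Seangwattana and Iqbal for their hybrid inertial extragradient algorithm. The algorithm seeks a common solution, assumed to exist, of finitely many pseudomonotone Lipschitz-type equilibrium problems and a split common fixed-point problem for multivalued demicontractive mappings. Our proof rests on two elementary lemmas and uses no weak cluster points, subdifferentials or convexity of the solution set. It allows any bounded inertial parameters and needs the continuity and closedness hypotheses only in the norm topology. We assume an endpoint condition and a lower bound on one averaging weight. The original proof uses both, although its statement omits them, and we show that the theorem is false if either is dropped.

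**Mathematics Subject Classification:** 47H05; 47H10; 47J25; 65K15

**Keywords:** Hybrid extragradient algorithm; Shrinking projection; Equilibrium problem; Demicontractive mapping; Strong convergence

## 1 Introduction

The split common fixed-point problem (SCFPP) of Censor and Segal [6] asks for a common fixed point of one family of mappings whose image under a linear operator is a common fixed point of a second family. Moudafi [13] treated it for demicontractive mappings, and Jailoka and Suantai [10] for multivalued ones. This paper concerns the multivalued SCFPP coupled with finitely many equilibrium problems (EP) in the sense of Blum and Oettli [5].

In 2008, Quoc, Muu and Hien [16] analyzed the extragradient method of Korpelevich [12] for the pseudomonotone EP. Strongly convergent hybrid versions were given by Anh [1] and by Hieu, Muu and Anh [9]. In 2024, Arfat et al. [2] combined the extragradient step with inertial extrapolation [15] and the shrinking projection method [17] to solve the EP and the SCFPP together. The proof of their main result, [2, Theorem 3.1], quotes five lemmas, as well as the closedness and convexity of the solution sets. It estimates the two fixed-point steps separately and then identifies weak cluster points by means of subdifferentials and normal cones. We know of no other proof of that theorem.

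For abstract shrinking projection methods, it is known that one can prove norm convergence first and identify the limit afterwards. Kimura and Takahashi [11] did this by Mosco convergence, and Bauschke, Chen and Wang [3] by a Cauchy argument. Uba [18] recently used the Cauchy argument with bounded inertial parameters. We borrow this order of reasoning. The abstract results, however, assume that the inner iteration does not move away from the solutions, that its residual detects them, and that the solution set admits a projection. For the algorithm of [2], these verifications are most of the work.

Our contribution is a complete proof in which that work is also reduced.

- One estimate covers both the split step and the averaging step.
- One three-point inequality covers both extragradient subproblems and the shrinking projections.
- The extragradient estimate is kept at an arbitrary test point, as in [8, 14]. It then also shows that the limit solves the EP, so the separate optimality argument of [2, 9] disappears.
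- Nothing has to be proved about the geometry of the solution set.

We claim no novelty for the individual inequalities. The result is [2, Theorem 3.1] under weaker regularity hypotheses, with two conditions used in its original proof made explicit: the mappings satisfy the endpoint condition at the solutions, and the weight of the identity in the averaging step is at least the demicontractivity constant.

Section 2 contains the setting and the two lemmas. In Sect. 3, we prove the theorem and compare its statement with that of [2]. Section 4 shows that neither of the two conditions can be omitted.

## 2 Preliminaries

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $\mathcal K\subseteq\mathcal H_1$ be nonempty, closed and convex, and let $\Theta:\mathcal H_1\to\mathcal H_2$ be bounded and linear. We write $\mathcal P_Dx$ for the point of $D$ nearest to $x$, when it exists and is unique. For a Hilbert space $\mathcal H$, let $\mathcal{CB}(\mathcal H)$ be the family of its nonempty, closed, bounded subsets, with Hausdorff metric $\mathcal D$.

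Let $\mathcal T:\mathcal H\to\mathcal{CB}(\mathcal H)$ and $\operatorname{Fix}(\mathcal T)=\{p:p\in\mathcal Tp\}$. The mapping $\mathcal T$ is *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if $\operatorname{Fix}(\mathcal T)\ne\emptyset$ and
$$\mathcal D(\mathcal Tx,\mathcal Tp)^2\le\|x-p\|^2+\kappa\,d(x,\mathcal Tx)^2,\qquad x\in\mathcal H,\ p\in\operatorname{Fix}(\mathcal T).$$
Following [3], we call $\mathcal T$ *fixed-point closed* if $x_k\to x$, $t_k\in\mathcal Tx_k$ and $t_k-x_k\to0$ imply $x\in\mathcal Tx$. All limits are in norm. Demiclosedness of $\mathcal T-\mathrm{Id}$ at zero implies this property.

For a bifunction $g:\mathcal H_1\times\mathcal H_1\to\mathbb R$, put
$$\mathcal{EP}(g)=\{p\in\mathcal K: g(p,x)\ge0\text{ for all }x\in\mathcal K\}.$$

**Assumption 2.1** The bifunction $g$ has the following properties:

(A1) $g(x,y)\ge0$ implies $g(y,x)\le0$, for $x,y\in\mathcal K$;

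(A2) there are $d_1,d_2>0$ such that, for $x,y,z\in\mathcal H_1$,
$$g(x,z)\le g(x,y)+g(y,z)+d_1\|x-y\|^2+d_2\|y-z\|^2;$$

(A3) $g(\cdot,y)$ is upper semicontinuous on $\mathcal K$ for each $y\in\mathcal K$;

(A4) $g(x,\cdot)$ is convex and lower semicontinuous on $\mathcal K$ for each $x\in\mathcal H_1$.

Throughout, $g_1,\dots,g_M$ satisfy Assumption 2.1 with common constants $d_1,d_2$. For $j=1,\dots,N$, the mapping $\mathcal T_j:\mathcal H_1\to\mathcal{CB}(\mathcal H_1)$ is $\kappa$-demicontractive, the mapping $\mathcal S_j:\mathcal H_2\to\mathcal{CB}(\mathcal H_2)$ is $\tilde\kappa$-demicontractive, and both are fixed-point closed. Common constants can always be obtained by taking maxima. Set
$$\Omega=\Big\{p\in\bigcap_{j=1}^N\operatorname{Fix}(\mathcal T_j):\Theta p\in\bigcap_{j=1}^N\operatorname{Fix}(\mathcal S_j)\Big\},\qquad \Gamma=\Omega\cap\bigcap_{i=1}^M\mathcal{EP}(g_i).$$

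The only result we quote is the existence of proximal points [4, Chap. 12]: if $D\subseteq\mathcal H_1$ is nonempty, closed and convex, $f:D\to\mathbb R$ is convex and lower semicontinuous, and $b\in\mathcal H_1$, then $F=f+\|\cdot-b\|^2$ has a unique minimizer on $D$. For $f=0$ the minimizer is $\mathcal P_Db$.

The first lemma is the classical three-point inequality (cf. [7]).

**Lemma 2.2** *If $m$ minimizes such a function $F$ on $D$, then $F(m)+\|x-m\|^2\le F(x)$ for all $x\in D$.*

*Proof* For $0<t<1$,
$$F(m)\le F\big((1-t)m+tx\big)\le(1-t)F(m)+tF(x)-t(1-t)\|x-m\|^2 .$$
Subtract $(1-t)F(m)$, divide by $t$ and let $t\to0$. □

The second lemma is a form of the usual estimate for demicontractive mappings (cf. [10, 13]).

**Lemma 2.3** *Let $L:\mathcal H_1\to\mathcal H$ be bounded and linear, let $x,p\in\mathcal H_1$, and let $\mathcal R_1,\dots,\mathcal R_N$ be $\eta$-demicontractive mappings on $\mathcal H$ with $\mathcal R_j(Lp)=\{Lp\}$. Given $a_j\ge0$ and $r_j\in\mathcal R_j(Lx)-Lx$, put*
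$$x^+=x+L^*\sum_ja_jr_j,\qquad \rho=\sum_ja_j\|r_j\|^2 .$$
*Then*

(I) $\|x^+-x\|^2\le\|L\|^2\big(\sum_ja_j\big)\rho$;

(II) $\|x^+-p\|^2+(1-\eta)\rho\le\|x-p\|^2+\|x^+-x\|^2$.

*Proof* Part (I) follows from the Cauchy–Schwarz inequality. For (II), we have
$$\|Lx+r_j-Lp\|^2\le\mathcal D\big(\mathcal R_j(Lx),\{Lp\}\big)^2\le\|Lx-Lp\|^2+\eta\|r_j\|^2,$$
so $2\langle x-p,L^*r_j\rangle+(1-\eta)\|r_j\|^2\le0$. Multiplying by $a_j$ and summing gives $2\langle x-p,x^+-x\rangle+(1-\eta)\rho\le0$, which is (II). □

## 3 Algorithm and convergence analysis

We write the algorithm of [2] with the dependence on $i$ and the selections from the multivalued mappings displayed. The set $I_k$ lists the bifunctions used at iteration $k$. The parallel method has $I_k=\{1,\dots,M\}$, and cyclic use of the bifunctions is also allowed.

---

**Algorithm 1** Hybrid Inertial Extragradient Algorithm

**Initialization:** Take $v_0,v_1\in\mathcal C_1=\mathcal H_1$, real numbers $\xi_k$, positive weights $\alpha_{k,j},\beta_{k,j}$, and step sizes $\vartheta,\lambda>0$ with
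$$c:=1-2\vartheta\max(d_1,d_2)>0,\qquad \tilde c:=1-\tilde\kappa-\lambda\|\Theta\|^2>0 .$$
Take nonempty sets $I_k\subseteq\{1,\dots,M\}$ such that each index lies in infinitely many of them.

**Iterative Steps:** For $k=1,2,\dots$:

**Step 1.** Put $b_k=v_k+\xi_k(v_k-v_{k-1})$. For $i\in I_k$, compute
$$\begin{cases}
u_k^i=\operatorname{argmin}\{\vartheta g_i(b_k,x)+\tfrac12\|x-b_k\|^2:x\in\mathcal K\};\\[2pt]
w_k^i=\operatorname{argmin}\{\vartheta g_i(u_k^i,x)+\tfrac12\|x-b_k\|^2:x\in\mathcal K\};\\[2pt]
y_k^i=w_k^i+\lambda\sum_{j=1}^N\alpha_{k,j}\Theta^*(s_{k,j}^i-\Theta w_k^i),&\text{with any } s^i_{k,j}\in\mathcal S_j(\Theta w_k^i);\\[2pt]
z_k^i=\beta_{k,0}y_k^i+\sum_{j=1}^N\beta_{k,j}t_{k,j}^i,&\text{with any } t^i_{k,j}\in\mathcal T_jy_k^i .
\end{cases}$$

**Step 2.** Put
$$\mathcal C_{k+1}=\{x\in\mathcal C_k:\|z_k^i-x\|\le\|b_k-x\|\text{ for all }i\in I_k\},\qquad v_{k+1}=\mathcal P_{\mathcal C_{k+1}}v_1 .$$

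---

**Theorem 3.1** *In the setting of Sect. 2, suppose that $\Gamma\neq\emptyset$ and:*

(C1) *$(\xi_k)$ is bounded;*

(C2) *$\sum_{j=1}^N\alpha_{k,j}=1$ and $\liminf_k\alpha_{k,j}>0$ for $j=1,\dots,N$;*

(C3) *$\sum_{j=0}^N\beta_{k,j}=1$ and $\liminf_k\beta_{k,j}>0$ for $j=1,\dots,N$;*

(C4) *$\beta_{k,0}\ge\kappa$ for all $k$;*

(C5) *$\mathcal T_jp=\{p\}$ and $\mathcal S_j(\Theta p)=\{\Theta p\}$ for all $p\in\Gamma$ and all $j$.*

*Then Algorithm 1 is well defined, $\Gamma$ has a unique point $\mathcal P_\Gamma v_1$ nearest to $v_1$, and $(v_k)$ converges strongly to this point.*

We omit the superscript $i$ when it is fixed. The proof uses the following consequence of Lemma 2.2, which contains the extragradient estimate of [1, 16].

**Lemma 3.2** *Put $e_k=\|b_k-u_k\|^2+\|u_k-w_k\|^2$. For every $x\in\mathcal K$,*
$$\|w_k-x\|^2+c\,e_k\le\|b_k-x\|^2+2\vartheta g_i(u_k,x).\tag{3.1}$$

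*Proof* Apply Lemma 2.2 to the first subproblem at $w_k$ and to the second at $x$, and then use (A2):
$$\begin{aligned}
2\vartheta g_i(b_k,u_k)+e_k&\le2\vartheta g_i(b_k,w_k)+\|b_k-w_k\|^2,\\
2\vartheta g_i(u_k,w_k)+\|b_k-w_k\|^2+\|w_k-x\|^2&\le2\vartheta g_i(u_k,x)+\|b_k-x\|^2,\\
2\vartheta g_i(b_k,w_k)&\le2\vartheta g_i(b_k,u_k)+2\vartheta g_i(u_k,w_k)+(1-c)e_k .
\end{aligned}$$
The sum of these inequalities is (3.1). □

*Proof of Theorem 3.1* **Step 1.** *The algorithm is well defined and $\Gamma\subseteq\mathcal C_k$ for all $k$.*

Suppose that $v_k$ has been constructed. Let $p\in\Gamma$ and $i\in I_k$, and put
$$\sigma_k=\lambda\sum_{j=1}^N\alpha_{k,j}\|s_{k,j}-\Theta w_k\|^2,\qquad \tau_k=\sum_{j=1}^N\beta_{k,j}\|t_{k,j}-y_k\|^2 .$$
By (C5), Lemma 2.3 applies to $w_k\mapsto y_k$ with $L=\Theta$, $a_j=\lambda\alpha_{k,j}$, and to $y_k\mapsto z_k$ with $L=\mathrm{Id}$, $a_j=\beta_{k,j}$. Substituting (I) into (II) in each case gives
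$$\|y_k-p\|^2+\tilde c\,\sigma_k\le\|w_k-p\|^2,\qquad \|z_k-p\|^2+(\beta_{k,0}-\kappa)\tau_k\le\|y_k-p\|^2 .$$
Add these to (3.1) with $x=p$. Since $g_i(u_k,p)\le0$ by (A1) and $\beta_{k,0}\ge\kappa$, we obtain
$$\|z_k-p\|^2+c\,e_k+\tilde c\,\sigma_k\le\|b_k-p\|^2.\tag{3.2}$$
Thus $p$ satisfies the new constraints in $\mathcal C_{k+1}$. Each of them is the affine inequality $2\langle b_k-z_k,x\rangle\le\|b_k\|^2-\|z_k\|^2$. By induction, every $\mathcal C_k$ is closed and convex and contains $\Gamma$, so all the projections exist.

**Step 2.** *The sequences $(v_k)$ and $(b_k)$ converge to a point $v\in\bigcap_k\mathcal C_k$.*

Lemma 2.2 with $f=0$ gives
$$\|v_k-v_1\|^2+\|x-v_k\|^2\le\|x-v_1\|^2,\qquad x\in\mathcal C_k.\tag{3.3}$$
Taking $x\in\Gamma$ shows that $\|v_k-v_1\|^2$ is bounded. Taking $x=v_m$ with $m\ge k$ shows that it is nondecreasing, hence convergent, and then that $(v_k)$ is Cauchy. The limit $v$ lies in each of the nested closed sets $\mathcal C_k$, and $b_k\to v$ by (C1).

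**Step 3.** *$v\in\Gamma$.*

Fix $p\in\Gamma$ and $i$, and let $k\to\infty$ through the indices with $i\in I_k$. Since $v\in\mathcal C_{k+1}$, we have $\|z_k-v\|\le\|b_k-v\|\to0$. Hence (3.2) gives $e_k\to0$ and $\sigma_k\to0$. It follows that $u_k,w_k\to v$, so $v\in\mathcal K$. Lemma 2.3(I) gives $y_k\to v$, and then Lemma 2.3(II) gives
$$(1-\kappa)\tau_k\le\|y_k-p\|^2-\|z_k-p\|^2+\|z_k-y_k\|^2\to0 .$$
By (C2) and (C3), $s_{k,j}-\Theta w_k\to0$ and $t_{k,j}-y_k\to0$ for every $j$. The mappings are fixed-point closed, so $v\in\Omega$.

For $x\in\mathcal K$, (A3) and (3.1) give
$$2\vartheta g_i(v,x)\ge\limsup_k2\vartheta g_i(u_k,x)\ge\lim_k\big(\|w_k-x\|^2-\|b_k-x\|^2\big)=0.\tag{3.4}$$
As $i$ was arbitrary, $v\in\Gamma$.

**Step 4.** *$v=\mathcal P_\Gamma v_1$.*

Letting $k\to\infty$ in (3.3) gives $\|v-v_1\|^2+\|p-v\|^2\le\|p-v_1\|^2$ for every $p\in\Gamma$. □

The bifunction may also be chosen by the farthest-point rule used in [9].

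**Corollary 3.3** *Theorem 3.1 remains true if the sets $I_k$ are instead chosen as follows: compute $u_k^i,w_k^i$ for all $i$, and let $I_k=\{i_k\}$, where $i_k$ maximizes $\|w_k^i-b_k\|$.*

*Proof* Only Step 3 uses the choice of $I_k$. Some index $l$ equals $i_k$ for infinitely many $k$. Along these $k$, Step 3 gives $v\in\mathcal K\cap\Omega$ and $w_k^l\to v$. By maximality, $w_k^i\to v$ for every $i$. Then (3.1) with $x\in\Gamma$, together with (A1), gives $u_k^i\to v$. Hence (3.4) holds for every $i$. □

**Remark 3.4** We explain how Theorem 3.1 covers [2, Theorem 3.1].

(i) *The iteration.* The constraint in [2] bounds $\|z_k-x\|^2$ by
$$\|v_k-x\|^2+\xi_k^2\|v_k-v_{k-1}\|^2+2\xi_k\langle v_k-x,v_k-v_{k-1}\rangle,$$
which equals $\|b_k-x\|^2$. The symbols $u_k,w_k$ are used there for all $i$ at once. If the $M$ pairs of subproblems have the same solutions, Algorithm 1 with selections independent of $i$ is exactly the printed iteration. Otherwise a rule for $i$ is needed, and we have covered the parallel, cyclic and farthest-point rules.

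(ii) *The definitions.* We have corrected two misprints. In [2], the conclusion of (A1) has its arguments in the wrong order, and the definition of demicontractivity has $d(x,\mathcal Tp)$ in place of the $d(x,\mathcal Tx)$ used in the proof. We pose the EP on $\mathcal K$, as that proof does. The unconstrained problem is the case $\mathcal K=\mathcal H_1$.

(iii) *The stated hypotheses.* The weak continuity, convexity, subdifferentiability and demiclosedness assumed in [2] imply finiteness of the bifunctions, (A3), (A4) and fixed-point closedness. The step sizes, (C2) and (C3) are the same. The inertial parameters in [2] lie in $[0,1)$, so our (C1) holds. We need neither $\sum_k\xi_k\|v_k-v_{k-1}\|<\infty$ nor monotonicity of the weights.

(iv) *The implicit hypotheses.* The proof in [2] needs (C4) to deduce $\Gamma\subseteq\mathcal C_k$ from its estimate (3.5). Before its (3.17) it also invokes $\liminf_k(\beta_{k,0}-\kappa)\beta_{k,j}>0$, which we do not need. The endpoint condition (C5) enters through [2, Lemma 2.3], the estimate (3.5) there, and the quoted convexity of the fixed-point sets.

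(v) *The stopping test.* The algorithm in [2] stops if $z_k=y_k=w_k=u_k=b_k=v_k$ for all $i$. In that case (3.2) gives $\sigma_k=0$, Lemma 2.3(II) gives $\tau_k=0$, and (3.1) gives $g_i(v_k,\cdot)\ge0$ on $\mathcal K$. Thus $v_k\in\Gamma$, and $v_k=\mathcal P_\Gamma v_1$ by (3.3).

## 4 Numerical examples and results

Two exact computations show that (C4) and (C5) cannot be omitted, either from Theorem 3.1 or from [2, Theorem 3.1]. In both, we take
$$\mathcal H_1=\mathcal H_2=\mathcal K=\mathbb R,\quad M=1,\quad N=2,\quad \Theta=\mathcal S_1=\mathcal S_2=\mathrm{Id},\quad \mathcal T_1=\mathcal T_2=\mathcal T.$$
The parameters are $\tilde\kappa=0$, $\xi_k=0$, $d_1=d_2=\vartheta=\lambda=\alpha_{k,j}=\frac12$, $\beta_{k,0}=\beta$ and $\beta_{k,1}=\beta_{k,2}=\frac{1-\beta}2$. With the same selection $t_k\in\mathcal Ty_k$ for both values of $j$, we have $b_k=v_k$, $y_k=w_k$ and $z_k=\beta w_k+(1-\beta)t_k$.

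**Example 4.1** Let $0<\beta<\kappa<1$, $g_1=0$ and $\mathcal Tx=\{-\frac{1+\kappa}{1-\kappa}x\}$. This mapping is continuous and $\kappa$-demicontractive, and $\Gamma=\{0\}$. All hypotheses hold except (C4).

Put $\delta=\frac{\kappa-\beta}{1-\kappa}>0$. Then $z_k=-(1+2\delta)v_k$, and the new constraint at iteration $k$ is $v_kx\le-\delta v_k^2$. Starting from $v_1=1$, we get $\mathcal C_2=(-\infty,-\delta]$ and $v_2=-\delta$. The next constraint is $x\ge\delta^2$, so $\mathcal C_3=\emptyset$ and $v_3$ does not exist. The bound in (C4) is therefore sharp for every $\kappa\in(0,1)$.

**Example 4.2** Let $\beta=\frac12$, $g_1(x,y)=x(y-x)$ and $\mathcal Tx=[0,1]$ for all $x$. This mapping is $0$-demicontractive, $\mathcal T-\mathrm{Id}$ is demiclosed at zero, and $\Gamma=\{0\}$. All hypotheses hold except (C5).

With $t_k=1$, we have $u_k=\frac12v_k$, $w_k=\frac34v_k$ and $z_k=\frac38v_k+\frac12$. If $v_1=\frac45$, then $z_k=v_k=\frac45$ and $\mathcal C_k=\mathbb R$ for all $k$. The stopping test is never met, and the limit $\frac45$ is not in $\Gamma$.

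## 5 Conclusions

Strong convergence of the hybrid inertial extragradient algorithm follows from a three-point inequality and one estimate for demicontractive mappings. The argument takes place in the norm topology and identifies the limit as the solution nearest to $v_1$. It proves the main theorem of [2] with any bounded inertial parameters, under the weight and endpoint conditions that the original proof also uses and that cannot be omitted.
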